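# Asynchronous Decentralized Online Non-Convex Learning: A Shared Λ-Lipschitz Descent Field Gives Dimension-Free Regret Exponent 1 − Θ(1/Λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret analysis of asynchronous decentralized online learning relies on convexity. We study Lipschitz, weakly convex losses that share a *descent field*: an unknown $\Lambda$-Lipschitz vector field that replaces $w-u$ in the gradient inequality. This class contains losses that become convex under an unknown smooth change of variables, on which online gradient descent can have linear regret. We give a randomized, fully asynchronous algorithm that uses one gradient per round. Given the problem constants, its expected regret against an oblivious adversary is $O(T(B/T)^{c/\Lambda})$ in every dimension, where $B$ bounds the time for information to cross the network and $c>0$ is absolute. Conversely, for $\Lambda\ge6$ and a dimension that grows with $T$, every first-order algorithm has regret $\Omega(\Lambda^{-6}T(B/T)^{90/\Lambda})$ on a two-learner network. The optimal dimension-free exponent of $T$ is therefore $1-\Theta(1/\Lambda)$. For i.i.d. losses from the same class, a single learner attains $O(\Lambda T^{3/4})$.

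## 1 Introduction

In asynchronous decentralized online learning, the nodes of a network predict, update and exchange messages without waiting for one another. Jiang, Zhang, Gu and Zhu [1] formalized this setting and proved $O(\sqrt T)$ regret for their gradient-push algorithm, AD-OGP, on convex losses. They also ran it on factorization machines, and left a non-convex analysis as future work.

Competing with the best fixed model requires some structure. A well-studied choice is *hidden convexity*: $f_t=\ell_t\circ q$, where each $\ell_t$ is convex and $q$ is a fixed change of variables. In stochastic optimization this structure suffices for gradient descent to converge globally, without knowledge of $q$ [2].

The online setting is less well understood, even for one learner. Online gradient descent (OGD) has regret $O(T^{2/3})$ [3], improved to $O(\sqrt T)$ in [4], under a compatibility condition that makes it imitate mirror descent. Without that condition its regret can be linear [4, Theorem 2]. AD-OGP with one learner is OGD, so its guarantee cannot extend to hidden-convex losses. This leaves open whether another gradient-based algorithm can succeed, and at what rate.

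We answer both questions for a class that contains smooth hidden convexity. We assume that the losses are Lipschitz and weakly convex, and that one $\Lambda$-Lipschitz field $\xi$, compatible with the constraints, satisfies $f_t(w)-f_t(u)\le\langle\nabla f_t(w),\xi(w)\rangle$ for all $t$ and $w$. The learners know $\Lambda$ but not $\xi$.

We first develop the Asynchronous Decentralized Online Gradient Cascade (AD-OGC). It replaces the running sum of gradients in OGD by a sum whose weights decay as the inverse square root of age. It then stacks many such filters with increasing learning rates. Against an oblivious adversary, every learner has expected regret $O(T(B/T)^{c/\Lambda})$, where $B$ is the delay parameter of [1]. To our knowledge, this is the first dimension-free polynomial rate for an unknown reparameterization without a compatibility condition, even for one learner.

We then show that $\Lambda$ has to appear in the exponent. In sufficiently high dimension, no first-order algorithm improves on this bound beyond the value of $c$ and a polynomial factor in $\Lambda$. Thus a small average regret $\varepsilon$ takes $B(1/\varepsilon)^{\Theta(\Lambda)}$ rounds, whereas a single learner needs only $\mathrm{poly}(\Lambda/\varepsilon)$ i.i.d. rounds.

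## 2 Asynchronous Decentralized Online Non-Convex Optimization

We use the framework of [1]. There are $m$ learners on a connected undirected graph of diameter $\mathcal D$. The decision set $\mathcal K\subset\mathbb R^n$ is compact and convex, with diameter at most $F$. Norms are Euclidean unless marked, and $c,C$ denote positive absolute constants.

**Individual View** A round consists of two *events* at one learner: a prediction and a later local update. In between, the learner computes the gradient of the loss at the point it played. A learner handles one round at a time, sends messages after its updates, and merges incoming messages when unoccupied.

**System View** We number the rounds $t=1,\dots,T$ in the order of their predictions, and write $i_t$ for the learner of round $t$. The schedule and the losses are fixed in advance. The learners do not see the global round number.

**Assumption 1** ([1]). *Every message is merged within $D^{msg}$ events, and every learner updates at least once in any $\Gamma$ consecutive events. Put $B=(\mathcal D+1)(D^{msg}+\Gamma)$.*

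**Descent Fields** Convexity is replaced by the following condition on the losses and a comparator $u\in\mathcal K$.

**Assumption 2.** *(a) Each $f_t$ is differentiable, and for all $w,w'\in\mathcal K$,*
$$\|\nabla f_t(w)\|\le G,\qquad f_t(w')\ge f_t(w)+\langle\nabla f_t(w),w'-w\rangle-\tfrac L2\|w'-w\|^2 .$$
*(b) For some $\Lambda\ge1$, there is a $\Lambda$-Lipschitz map $\xi:\mathcal K\to\mathbb R^n$ with $\xi(u)=0$ such that*
$$f_t(w)-f_t(u)\le\langle\nabla f_t(w),\xi(w)\rangle\qquad\text{for all }t\text{ and all }w\in\mathcal K,$$
*and $\langle\nu,\xi(w)\rangle\ge0$ for every outward normal $\nu$ of $\mathcal K$ at $w$.*

Part (b) is a Lipschitz form of Hanson's invexity with a common kernel [5]. Convex losses satisfy it with $\xi(w)=w-u$. Hidden-convex losses satisfy it for every $u$.

**Proposition 1.** *Let $q$ be a $C^1$ diffeomorphism on a neighborhood of $\mathcal K$, with $q(\mathcal K)$ convex. On $\mathcal K$, suppose that $\|Dq\|\le\kappa_1$, $\|(Dq)^{-1}\|\le\kappa_2$, and $Dq$ is $\kappa_3$-Lipschitz. Let $f_t=\ell_t\circ q$, with $\ell_t$ convex and differentiable and $\|\nabla f_t\|\le G$. Then Assumption 2 holds for every $u\in\mathcal K$, with $L=\kappa_2\kappa_3G$ and $\Lambda=\kappa_1\kappa_2(1+\kappa_2\kappa_3F)$.*

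One example is a factorization machine whose factor $V$ is symmetric with $\sigma I\preceq V\preceq I$ for some $\sigma>0$. Here $q(V)=V^2$.

**Regret Definition** Let $w_j(t)$ be the model of learner $j$ when prediction $t$ is made; for $j=i_t$ it is the point played. As in [1], a reference learner is charged for all losses:
$$\mathbf{Regret}_j=\sum_{t=1}^T\big(f_t(w_j(t))-f_t(u)\big).$$

## 3 Asynchronous Decentralized Online Gradient Cascade

### 3.1 The Algorithm

**Linear Communication** The network is used only to maintain sums. Round $s$ contributes an increment $\Delta_s$. At prediction $t$, learner $j$ holds a copy $\sum_{s<t}c_j(s,t)\Delta_s$, with coefficients determined by the schedule. A scheme has *lag* $\tau\ge1$ if
$$\sum_{s<t}|1-c_j(s,t)|\le\tau\qquad\text{for all }j,t. \tag{1}$$
We consider two schemes, neither of which involves waiting.

- *Push-sum* [6], as implemented in AD-OGP. At its update, the learner adds $m\Delta_t$ to its numerator, without projection. Its copy is the numerator divided by its push-sum weight.
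- *Relaying* on a shortest-path spanning tree, in the spirit of [7]. A learner keeps one outbox per tree neighbor. It adds its own increments to its copy and to every outbox. It adds a received message to its copy and to every outbox except the sender's. After each update it sends and empties the outboxes.

**Half-Order Filtering** For each level $l=1,\dots,N$, the learners maintain sums $v^{l,r}\in\mathbb R^n$ of past gradients, discounted at rate $4^{-r}$. The index $r$ ranges over $\mathcal R=\{0\le r\le H:4^r\ge6\tau\}$, where $H=\lceil\log_4T\rceil$. The direction of level $l$ is
$$d^l=-\eta_l\sum_{r\in\mathcal R}2^{-r}v^{l,r}. \tag{2}$$
A gradient of age $k\ge\tau$ thus has weight of order $\eta_lk^{-1/2}$.

**The Cascade** Fix $w_0\in\mathcal K$, and let $\mathcal B$ be the ball of radius $\Lambda F$ about the origin. With $\Pi$ denoting projection, define
$$x^0=w_0,\qquad p^l=x^{l-1}+\theta\,\Pi_{\mathcal B}(d^l),\qquad x^l=\Pi_{\mathcal K}(p^l). \tag{3}$$
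The learner's model is $x^N$.

We account for the projections by the gradient correction of [8, 9]. For a closed convex set $\mathcal C$ and a point $p\notin\mathcal C$, let $\nu$ be the unit vector along $p-\Pi_{\mathcal C}(p)$, and put
$$\mathrm{Cut}_{\mathcal C,p}(g)=g+\max\{0,-\langle g,\nu\rangle\}\,\nu .$$
For $p\in\mathcal C$, put $\mathrm{Cut}_{\mathcal C,p}(g)=g$. The feedback of level $l$ is
$$g_t^l=\mathrm{Cut}_{\mathcal B,d^l}\big(\mathrm{Cut}_{\mathcal K,p^l}(\nabla f_t(x^l))\big). \tag{4}$$

**Parameters** Let $A=2A_0$, where $A_0$ is the absolute constant of Lemma 1 below. Set
$$\varepsilon=\Big(\frac\tau T\Big)^{\frac1{62A\Lambda}},\quad\theta=\frac{\varepsilon}{\Lambda^2},\quad N=\Big\lceil\frac2\theta\ln\frac1\varepsilon\Big\rceil,\quad\gamma=1-A\Lambda\theta,\quad\eta_l=\frac{\Lambda^2F}{\varepsilon G\sqrt T}\Big(\frac{1+\theta}{\gamma^2}\Big)^{l}.$$
If $\varepsilon>1/(2A)$, the learners simply play $w_0$. Otherwise they run Algorithm 1.

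---

**Algorithm 1** AD-OGC, round $t$ at learner $i_t$ (all copies start at $0$)

1. At the prediction event, record the current copies $v^{l,r}$ and compute (2) and (3).
2. Set $\hat g_t^l=0$ for all $l$.
3. With probability $1-\varepsilon$, play $x^N$. Otherwise draw $l$ uniformly from $\{1,\dots,N\}$, play $x^l$, and set $\hat g_t^l=(N/\varepsilon)g_t^l$.
4. At the update event, contribute $\Delta_t^{l,r}=\hat g_t^l-4^{-r}v^{l,r}$ for all $l$ and $r\in\mathcal R$, and send messages.

---

### 3.2 Theoretical Analysis

**Theorem 1.** *Under Assumption 2, AD-OGC with any scheme of lag $\tau$ satisfies, for every learner $j$,*
$$\mathbb E\,\mathbf{Regret}_j\le C\,(GF+LF^2)\,T\Big(\frac\tau T\Big)^{c/\Lambda}.$$

***Proof sketch*** There are three steps, carried out in Appendix B. *First*, we bound the filter's regret against any moving target by a fractional energy of the target, minus a multiple of the same energy of the filter's output. A $\Lambda$-Lipschitz map increases this energy by a factor of at most $\Lambda^2$. *Second*, level $l$ divides the regret of level $l-1$ by $1+\theta$, provided that it competes with the target $-\xi(x^l)$. *Third*, that target is a Lipschitz function of the outputs of levels $1,\dots,l$. Since the learning rates increase with $l$, the negative terms of those levels pay for its energy.

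**Corollary 1.** *Under Assumption 1, relaying has lag $2B$, and push-sum with $m\ge2$ has lag $2Bm^{2B}$. Hence, under Assumptions 1 and 2, AD-OGC with relaying satisfies*
$$\mathbb E\,\mathbf{Regret}_j\le C\,(GF+LF^2)\,T\,(B/T)^{c/\Lambda}.$$

***Remark*** (a) The bound does not involve $n$, and the algorithm never uses $\xi$ or $q$.

(b) By Proposition 1, the bound holds for smooth hidden-convex losses against the best model in hindsight, without the compatibility condition of [3, 4].

(c) A round costs one gradient and $N$ projections onto $\mathcal K$. A message holds $O(N\log T)$ vectors, where $N=O(\Lambda^2\varepsilon^{-1}\log(1/\varepsilon))$.

## 4 Tightness of the Theoretical Bound

Call an algorithm *first-order* if it learns about $f_t$ only through the value and gradient at the point played. It may be randomized, know the schedule, and use unlimited computation and message size.

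**Theorem 2.** *Let $\Lambda\ge6$, and let $1\le b\le T$ be integers. There are a dimension $n\le\mathrm{poly}(T,\Lambda)$, a product $\mathcal K$ of two unit balls, a schedule, and a distribution over loss sequences satisfying Assumption 2 with $G=L=1$, such that every first-order algorithm has*
$$\mathbb E\,\mathbf{Regret}_1\ge c\,\Lambda^{-6}\,T\Big(\frac bT\Big)^{90/\Lambda}.$$
*For $b=1$ there is one learner and no delay. For $b\ge2$ there are two learners, and Assumption 1 holds with $B=8b$.*

*Each sequence has the form $f_t=\ell_t\circ q$, where the $\ell_t$ are convex and $q$ is a $C^1$ diffeomorphism of $\mathbb R^n$ with $\|Dq\|\le3$ and $\|(Dq)^{-1}\|\le\Lambda$.*

***Proof sketch*** The model routes a flow down a binary tree. Each node has a secret direction, and flow turns right there only if the model has a component along that direction. The losses visit the nodes from left to right. Making the current loss small would require the secret of the current node, which is not yet known. Nevertheless, one Lipschitz local rule decreases all the losses together. Appendix D gives the full proof.

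The same losses are much easier when they arrive independently.

**Proposition 2.** *Let the $f_t$ be i.i.d. from a family satisfying Assumption 2 with a common $u$ and $\xi$. For one learner, projected OGD with a suitable constant step size has $\mathbb E\,\mathbf{Regret}_1\le C\Lambda(GF+LF^2)T^{3/4}$.*

## 5 Conclusions

For Lipschitz, weakly convex losses with a shared $\Lambda$-Lipschitz descent field, asynchronous decentralized learners can compete with the comparator at a polynomial, dimension-free rate. The best exponent for first-order algorithms is $1-\Theta(1/\Lambda)$, and delays enter through $T/B$. With i.i.d. losses, $\Lambda$ is only a multiplicative factor.

## Limitations

The constants in the two exponents are far apart, and we report no experiments. The algorithm needs $T$, $\tau$, $\Lambda$, $G$ and $F$. The lower bound does not exclude better bounds that depend polynomially on $n$. It is tight for Assumption 2, but we do not claim this for the subclass of Proposition 1: in our construction $q(\mathcal K)$ need not be convex, and the Lipschitz constant of $Dq$ grows with $T$.

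# Supplementary Materials

Appendix A reviews further work. Appendices B, C and D prove Theorem 1, Corollary 1 and Theorem 2. Appendix E proves the two propositions.

## A More Related Work

### A.1 Decentralized Online Learning

Delays in multi-agent online learning are analyzed in [1, 10, 11] for convex losses. Repeating a loss for the duration of a delay, as we do in Theorem 2, goes back to [12].

### A.2 Online Non-Convex Optimization

For general non-convex losses, known guarantees concern local regret [13], or use an offline optimization oracle and depend on the dimension [14]. The analyses in [3, 4] build on the continuous-time equivalence of [15]. Online PCA has a nearly optimal linear-memory algorithm [16], for quadratic losses on the sphere.

Stacking online learners is the idea of online boosting [17]. Hierarchies of time scales, and lower bounds built on trees, appear in work on swap regret [18, 19]. Quadratic measures of a moving comparator are studied in [20]. Lemma 1 is an instance of the sector condition for Dirichlet forms [21], and hiding directions by a random rotation is standard [22]. The new ingredients are the cancellation of fractional energies across levels and the tree of losses with one Lipschitz descent field.

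## B Omitted Proof of Theorem 1

The regret is always at most $GFT$, which proves the theorem when $\varepsilon>1/(2A)$. Assume $\varepsilon\le1/(2A)$. Then $A\Lambda\theta\le1/2$.

### B.1 Bound the Regret of the Ideal Filter

For a square-summable sequence $y=(y_t)_{t\in\mathbb Z}$ in $\mathbb R^n$, define
$$\mathcal E(y)=2^{-H}\sum_t\|y_t\|^2+\sum_{k\ge1}k^{-3/2}\sum_t\|y_t-y_{t-k}\|^2 .$$
Three properties follow from the definition.

- (E1) $\sqrt{\mathcal E}$ is a norm.
- (E2) If $\phi$ is $\lambda$-Lipschitz and $\phi(0)=0$, then $\mathcal E(\phi\circ y)\le\lambda^2\mathcal E(y)$.
- (E3) The indicator $\mathbf 1$ of $\{1,\dots,T\}$ has $\mathcal E(\mathbf 1)=2^{-H}T+2\sum_kk^{-3/2}\min(k,T)\le9\sqrt T$.

For a sequence $g$ supported on $\{1,\dots,T\}$, define the *ideal filter*, for all $t\in\mathbb Z$, by
$$U_t^r=\sum_{s\le t}(1-4^{-r})^{t-s}g_s,\qquad(Kg)_t=\sum_{r=0}^H2^{-r}U_t^r,$$
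with $0^0=1$. It involves the current gradient and is used only in the analysis.

**Lemma 1.** *There is an absolute constant $A_0\ge1$ such that, for $\eta>0$, $d=-\eta Kg$ and every square-summable $y$,*
$$\sum_t\langle g_t,d_t-y_t\rangle\le\frac1\eta\Big(A_0\,\mathcal E(y)-\frac1{A_0}\,\mathcal E(d)\Big).$$

*Proof.* Fix $|\omega|\le\pi$. Put $\mu_r=4^{-r}$, $s=|1-e^{-\mathrm i\omega}|$ and $\chi=s+\mu_H\in[\mu_H,3]$. The Fourier multiplier of the filter is
$$K(\omega)=\sum_{r=0}^H\frac{\sqrt{\mu_r}}{D_r},\qquad D_r=1-(1-\mu_r)e^{-\mathrm i\omega}.$$
We have $\operatorname{Re}D_r\ge\mu_r$ and $s-\mu_r\le|D_r|\le s+\mu_r$. Hence $|D_r|\ge(s+\mu_r)/3\ge\max(\chi,\mu_r)/3$. Summing the two geometric series with $\mu_r\le\chi$ and $\mu_r>\chi$ gives $|K(\omega)|\le12\chi^{-1/2}$.

Every term of $K(\omega)$ has positive real part. Some $r$ satisfies $\chi/4<\mu_r\le\chi$, and its term has real part at least $\mu_r^{3/2}/(2\chi)^2\ge\chi^{-1/2}/32$. Therefore
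$$\operatorname{Re}\frac1{K(\omega)}\ge c\sqrt\chi,\qquad\Big|\frac1{K(\omega)}\Big|\le32\sqrt\chi .$$

The Fourier multiplier of $\mathcal E$ is $2^{-H}+\sum_kk^{-3/2}|1-e^{\mathrm ik\omega}|^2$. The sum is at most $C|\omega|^{1/2}$, because $|1-e^{\mathrm ik\omega}|\le\min(2,k|\omega|)$. It is at least $c|\omega|^{1/2}$, because $|1-e^{\mathrm ik\omega}|\ge2k|\omega|/\pi$ for $k\le\pi/|\omega|$. So this multiplier is comparable to $\sqrt\chi$.

The transform of $g$ is that of $d$ divided by $-\eta K(\omega)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_t\langle g_t,d_t\rangle\le-\frac c\eta\,\mathcal E(d),\qquad\Big|\sum_t\langle g_t,y_t\rangle\Big|\le\frac C\eta\sqrt{\mathcal E(d)\,\mathcal E(y)} .$$
The AM–GM inequality completes the proof. ∎

### B.2 Compare the Learners with the Ideal Filter

The map $\mathrm{Cut}$ either does nothing or removes one orthogonal component, so it does not increase norms. Hence $\|\hat g_t^l\|\le\hat G:=NG/\varepsilon$.

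Let $\bar d^l=-\eta_lK\hat g^l$. For $t\in\mathbb Z$, let $\bar x_t^l$ be the result of (3) with the directions $\bar d_t^l$. Write $d_j^l(t)$ and $x_j^l(t)$ for the quantities of learner $j$ at prediction $t$.

**Lemma 2.** *Put $\zeta=12\eta_N\sqrt\tau\,\hat G$. In every run, for all $j$, $l$ and $1\le t\le T$,*
$$\|d_j^l(t)-\bar d_t^l\|\le\zeta,\qquad\|x_j^l(t)-\bar x_t^l\|\le N\theta\zeta .$$

*Proof.* Fix $l$ and $r\in\mathcal R$, and drop these indices. Put $\mu=4^{-r}\le1/(6\tau)$ and $V_t=\sum_{s<t}\Delta_s$. Let $v_j(t)$ be learner $j$'s copy, and let $U_t$ be the ideal discounted sum of $\hat g$. Then $\|U_t\|\le\hat G/\mu$.

We show by induction that $\|\Delta_t\|\le3\hat G$. Suppose this holds for all rounds before $t$. By (1), $\|v_j(s)-V_s\|\le3\tau\hat G$ for $s\le t$. Moreover, $V_1=U_0=0$ and
$$V_{s+1}-U_s=(1-\mu)(V_s-U_{s-1})+\mu\big(V_s-v_{i_s}(s)\big).$$
So $\|V_t-U_{t-1}\|\le3\tau\hat G$, and thus $\|v_j(t)-U_{t-1}\|\le6\tau\hat G$. It follows that $\|\Delta_t\|\le\hat G+\mu(\hat G/\mu+6\tau\hat G)\le3\hat G$.

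Since $\|U_t-U_{t-1}\|\le2\hat G$, we obtain $\|v_j(t)-U_t\|\le8\tau\hat G$. Including the indices $r\notin\mathcal R$, which the algorithm omits,
$$\|d_j^l(t)-\bar d_t^l\|\le\eta_l\hat G\Big(8\tau\sum_{4^r\ge6\tau}2^{-r}+\sum_{4^r<6\tau}2^r\Big)\le12\eta_l\sqrt\tau\,\hat G\le\zeta .$$
The second claim follows because projections are nonexpansive. ∎

### B.3 Analyze the Cascade

Abbreviate $d_t^l=d_{i_t}^l(t)$ and $x_t^l=x_{i_t}^l(t)$.

**Lemma 3.** *For every $t$ and $l\ge1$,*
$$(1+\theta)\big(f_t(x_t^l)-f_t(u)\big)\le f_t(x_t^{l-1})-f_t(u)+\theta\big\langle g_t^l,\,d_t^l+\xi(x_t^l)\big\rangle+\tfrac12\theta\varepsilon LF^2 .$$

*Proof.* We first record a property of $\mathrm{Cut}$. Let $x=\Pi_{\mathcal C}(p)$ and $g'=\mathrm{Cut}_{\mathcal C,p}(g)$. Then $g'-g$ is a nonnegative multiple of $p-x$, and $\langle g',p-x\rangle\ge0$. Hence
$$\langle p-x,x-y\rangle\ge0\quad\Longrightarrow\quad\langle g,x-y\rangle\le\langle g',x-y\rangle\le\langle g',p-y\rangle . \tag{5}$$

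Now drop the index $t$, and put $g=\nabla f(x^l)$ and $y=x^{l-1}-\theta\xi(x^l)$. Since $\|x^l-x^{l-1}\|\le\theta\Lambda F$ and $\theta\Lambda^2=\varepsilon$, Assumption 2 gives
$$f(x^l)-f(x^{l-1})\le\langle g,x^l-x^{l-1}\rangle+\tfrac12\theta\varepsilon LF^2,\qquad\theta\big(f(x^l)-f(u)\big)\le\langle g,\theta\xi(x^l)\rangle .$$
The two inner products add up to $\langle g,x^l-y\rangle$.

The vector $p^l-x^l$ is an outward normal at $x^l$. Its inner products with $x^l-x^{l-1}$ and with $\xi(x^l)$ are both nonnegative. So (5) applies with $\mathcal C=\mathcal K$, and for $g'=\mathrm{Cut}_{\mathcal K,p^l}(g)$,
$$\langle g,x^l-y\rangle\le\langle g',p^l-y\rangle=\theta\big\langle g',\Pi_{\mathcal B}(d^l)+\xi(x^l)\big\rangle .$$
Finally, $-\xi(x^l)\in\mathcal B$, because $\xi(u)=0$. Applying (5) with $\mathcal C=\mathcal B$ bounds the right side by $\theta\langle g^l,d^l+\xi(x^l)\rangle$. ∎

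Put $R_l=\mathbb E\sum_t(f_t(x_t^l)-f_t(u))$. The quantities $x_t^l$, $d_t^l$ and $g_t^l$ depend only on the random choices of rounds before $t$. Given those choices, $\hat g_t^l$ has mean $g_t^l$. We may therefore replace $g_t^l$ by $\hat g_t^l$ in the expectation of Lemma 3. Applying Lemma 2 afterwards gives
$$(1+\theta)R_l\le R_{l-1}+\theta\,(\mathbb E\,Y_l+Z),$$
where
$$Y_l=\sum_t\big\langle\hat g_t^l,\,\bar d_t^l+\xi(\bar x_t^l)\big\rangle,\qquad Z=\tfrac12\varepsilon LF^2T+\hat G(1+\Lambda N\theta)\zeta T .$$
Let $\beta_l=\theta(1+\theta)^{l-1-N}$, so that $\sum_l\beta_l\le1$. Since $R_0\le GFT$ and $(1+\theta)^{-N}\le\varepsilon$, unrolling yields
$$R_N\le\varepsilon GFT+Z+\mathbb E\sum_{l=1}^N\beta_lY_l . \tag{6}$$

**Lemma 4.** *In every run, $\sum_l\beta_lY_l\le18A_0\,\varepsilon GFT$.*

*Proof.* Put $e_l=\mathcal E(\bar d^l)^{1/2}$ and $X_l=\mathcal E(\bar x^l-w_0)^{1/2}$. By (3), (E1) and (E2), we have $X_0=0$ and $X_l\le X_{l-1}+\theta e_l$. Thus $\gamma^lX_l\le\theta\sum_{k\le l}\gamma^{l-k}\,\gamma^ke_k$. Young's convolution inequality gives
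$$\sum_l\gamma^{2l}X_l^2\le\frac{\theta^2}{(1-\gamma)^2}\sum_l\gamma^{2l}e_l^2=\frac1{4A_0^2\Lambda^2}\sum_l\gamma^{2l}e_l^2 . \tag{7}$$

Apply Lemma 1 to level $l$ with
$$y=-\big(\xi(\bar x^l)-\xi(w_0)\big)-\xi(w_0)\mathbf 1 .$$
This sequence is square-summable and equals $-\xi(\bar x_t^l)$ for $1\le t\le T$. By (E1)–(E3), $\mathcal E(y)\le2\Lambda^2X_l^2+18\Lambda^2F^2\sqrt T$. Hence
$$Y_l\le\frac1{\eta_l}\Big(2A_0\Lambda^2X_l^2-\frac{e_l^2}{A_0}\Big)+\frac{18A_0\Lambda^2F^2\sqrt T}{\eta_0}.$$
The ratio $\beta_l/\eta_l$ is a positive constant times $\gamma^{2l}$. By (7), the first terms have a nonpositive $\beta$-weighted sum. The last term equals $18A_0\varepsilon GFT$. ∎

By Lemma 2, the top-level models of $j$ and $i_t$ differ by at most $2N\theta\zeta$. Playing a random level costs at most $\varepsilon GF$ per round in expectation. Combining these facts with (6) and Lemma 4,
$$\mathbb E\,\mathbf{Regret}_j\le C\varepsilon(GF+LF^2)T+C\hat G(1+\Lambda N\theta)\zeta T .$$

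It remains to bound the last term. We have
$$N\theta\le3\ln\frac1\varepsilon\le\frac3\varepsilon,\qquad\hat G\le\frac{3\Lambda^2G}{\varepsilon^3},\qquad\frac{\eta_N}{\eta_0}\le e^{(1+4A\Lambda)N\theta}\le\varepsilon^{-15A\Lambda}.$$
Also $\Lambda\le\varepsilon^{-\Lambda}$ and $\sqrt{\tau/T}=\varepsilon^{31A\Lambda}$. So that term is at most
$$C\,GFT\sqrt{\tau/T}\;\Lambda^7\varepsilon^{-8-15A\Lambda}\le C\,GFT\,\varepsilon^{31A\Lambda-30A\Lambda}\le C\varepsilon\,GFT .$$
This proves Theorem 1 with $c=1/(62A)$. ∎

## C Omitted Proof of Corollary 1

Fix a prediction event $e$. At most $m$ earlier rounds are still in progress, and each contributes $1$ to (1).

*Relaying.* An increment is added to each learner's copy at most once, so the coefficients are $0$ or $1$. The tree has diameter at most $2\mathcal D$, and a hop takes at most $D^{msg}+\Gamma$ events. Hence at most $2\mathcal D(D^{msg}+\Gamma)+m$ increments are missing. If the run has at least $\Gamma$ events, Assumption 1 forces $m\le\Gamma$, and this count is at most $2B$. Otherwise $T\le B$ and the claim is trivial.

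*Push-sum.* Put $\alpha=m^{-B}$. We use the following facts from [1, Lemmas 3, 7 and 8]. On the graph augmented with virtual nodes for delayed messages, the transition matrices $Q(e',e)$ are column stochastic. Over any $B$ consecutive events, every entry in the $m$ rows of actual learners is at least $\alpha$. The nonnegative weights $y(e)=Q(e',e)y(e')$ sum to $m$, and every actual learner has $y_j(e)\ge m\alpha$.

It follows that $B$ events contract zero-sum vectors in $\ell_1$ by the factor $1-m\alpha$. Suppose round $s$ was updated at event $e'<e$, and let $\mathbf e_{i_s}$ be the coordinate vector of its learner. Then
$$|c_j(s,t)-1|=\frac{\big|[Q(e',e)(m\mathbf e_{i_s}-y(e'))]_j\big|}{y_j(e)}\le\frac2\alpha(1-m\alpha)^{\lfloor(e-e')/B\rfloor}.$$
Summing over $e'$ bounds (1) by $m+2B/(m\alpha^2)\le2Bm^{2B}$. The regret bound follows from Theorem 1. ∎

## D Omitted Proof of Theorem 2

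### D.1 Construct the Change of Variables

Set
$$M=\lfloor\Lambda/3\rfloor\ge2,\qquad\rho=1-\frac1M,\qquad h=\big\lfloor\log_2(\lfloor T/b\rfloor+1)\big\rfloor,\qquad\delta=\frac{\rho^{3h}}{6M^2}.$$
Since $h\rho^h\le M$, we have
$$6h\delta\le\rho^{2h}/M . \tag{8}$$

The nodes of the tree are the $W=2^h-1$ binary strings of length less than $h$. The left and right children of $\sigma$ are $\sigma0$ and $\sigma1$. Let $n_0=W+\lceil2\delta^{-2}\ln(4T^2)\rceil$. A model is a pair $w=(y,x)\in\mathbb R^W\times\mathbb R^{n_0}$, and
$$\mathcal K=\{\|y\|\le1\}\times\{\|x\|\le1\}.$$
Draw a uniformly random orthonormal family $(a_\sigma)$ in $\mathbb R^{n_0}$, called the *keys*, and write $x_\sigma=\langle a_\sigma,x\rangle$.

Let $\psi(s)=\int_0^s\min(1,z^+/\delta)\,dz$, where $z^+=\max(z,0)$. Then $s^+-\delta/2\le\psi(s)\le s^+$. Define
$$S_\sigma=\psi\big(\rho y_\sigma-\psi(\rho y_\sigma-x_\sigma)-2\delta\big).$$
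This is the part of the flow $y_\sigma$ that turns right. We use four of its properties.

- (S1) $0\le S_\sigma\le y_\sigma^+$.
- (S2) If $x_\sigma<\delta$, then $S_\sigma=0$, since the outer argument is at most $x_\sigma-3\delta/2$.
- (S3) If $\rho y_\sigma-x_\sigma\le\delta$, then $S_\sigma\ge\rho y_\sigma-3\delta$.
- (S4) The partial derivatives $c_\sigma=\partial S_\sigma/\partial y_\sigma$ and $c'_\sigma=\partial S_\sigma/\partial x_\sigma$ are nonnegative and $(C/\delta)$-Lipschitz, with $c_\sigma+c'_\sigma\le1$. Moreover, $c'_\sigma=0$ if $\rho y_\sigma\le x_\sigma$.

Define $\Psi(y,x)=(y',x')$ by
$$y'_\emptyset=\frac1M,\qquad y'_{\sigma0}=\rho(y_\sigma-S_\sigma),\qquad y'_{\sigma1}=\rho S_\sigma,\qquad x'=\rho\sum_\sigma y_\sigma a_\sigma,$$
and put $q(w)=w-\Psi(w)$.

**Lemma 5.** *The map $\Psi$ sends $\mathcal K$ into itself. The map $q$ is a $C^1$ diffeomorphism with $\|Dq\|\le3$ and $\|(Dq)^{-1}\|\le3M$, and $Dq$ is $(C/\delta)$-Lipschitz. The point $u=q^{-1}(0)$ lies in $\mathcal K$.*

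*Proof.* By (S1), $\|y'\|^2\le M^{-2}+\rho^2\|y\|^2$, and $\|x'\|=\rho\|y\|$. So $\Psi(\mathcal K)\subseteq\mathcal K$, and Brouwer's theorem gives a fixed point in $\mathcal K$.

The equation $q(w)=z$ has a unique solution, found from the root downwards: $y_\sigma$ determines $x_\sigma$, and the two determine $y$ at the children. On the orthogonal complement of the keys, $q$ is the identity.

In key coordinates, $D\Psi$ consists of blocks with disjoint inputs and disjoint outputs. The block of $\sigma$ is $\rho$ times the matrix with rows $(1-c_\sigma,-c'_\sigma)$, $(c_\sigma,c'_\sigma)$ and $(1,0)$; a leaf has only the last row. By (S4), each block has norm at most $2$ and is $(C/\delta)$-Lipschitz.

For the inverse, suppose $Dq\,(\dot y,\dot x)=(z',z'')=z$. Then $\dot x_\sigma=z''_\sigma+\rho\dot y_\sigma$. Substituting gives $\dot y=\rho P\dot y+\tilde z$, where $\|\tilde z\|\le\|z'\|+\sqrt2\|z''\|\le\sqrt3\|z\|$. The matrix $P$ splits each coordinate between its children in the proportions $1-c_\sigma-\rho c'_\sigma$ and $c_\sigma+\rho c'_\sigma$, so $\|P\|\le1$. Hence $\|\dot y\|\le\sqrt3M\|z\|$, and
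$$\|(\dot y,\dot x)\|\le\sqrt2\|\dot y\|+\|z\|\le3M\|z\|.\qquad∎$$

### D.2 Construct the Losses and Their Descent Field

Call the coordinates of $-q(w)$ *deficits*:
$$r_\sigma=y'_\sigma-y_\sigma,\qquad k_\sigma=\rho y_\sigma-x_\sigma .$$
Fix a node $v$. Call a proper ancestor of $v$ a *left turn* or a *right turn* according to the child through which the path to $v$ continues. Let $e_v(w)$ be the vector consisting of:

- $r_\sigma$ for every $\sigma$ on the path from the root to $v$, including both ends;
- $k_\sigma$ for every right turn $\sigma$, and $k_v$.

With $p=2M$, define
$$\varphi_v(w)=\tfrac12\big\|e_v(w)^+\big\|_p^2 .$$
This is a nonnegative convex function of $q(w)$, and $\varphi_v(u)=0$.

The gradient of $e\mapsto\frac12\|e^+\|_p^2$ has norm at most $\|e\|$ and is $(p-1)$-Lipschitz. On $\mathcal K$ we have $\|q\|\le2\sqrt2$. By Lemma 5, $\|\nabla\varphi_v\|\le9$ on $\mathcal K$, and $\nabla\varphi_v$ is $(C/\delta)$-Lipschitz there. Hence, for a small absolute constant $c_0$, the loss $c_0\delta\varphi_v$ satisfies Assumption 2(a) with $G=L=1$.

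**Lemma 6.** *The field $\xi=Mq$ satisfies Assumption 2(b) for every $\varphi_v$.*

*Proof.* The field is $3M$-Lipschitz, where $3M\le\Lambda$, and it vanishes at $u$. The condition on normals holds because $\Psi(w)\in\mathcal K$.

Let a dot denote the derivative in the direction $-q(w)$. Then $\dot y_\sigma=r_\sigma$ and $\dot x_\sigma=k_\sigma$. By (S4), $c'_\sigma k_\sigma\ge0$. Therefore
$$\begin{aligned}
\dot r_\emptyset&=-r_\emptyset,\\
\dot k_\sigma&=\rho r_\sigma-k_\sigma,\\
\dot r_{\sigma0}&=\rho\big((1-c_\sigma)r_\sigma-c'_\sigma k_\sigma\big)-r_{\sigma0}\;\le\;\rho\,r_\sigma^+-r_{\sigma0},\\
\dot r_{\sigma1}&=\rho\big(c_\sigma r_\sigma+c'_\sigma k_\sigma\big)-r_{\sigma1}\;\le\;\rho\max(r_\sigma^+,k_\sigma^+)-r_{\sigma1}.
\end{aligned}$$
Thus each entry $e_\iota$ of $e=e_v(w)$ other than $r_\emptyset$ satisfies $\dot e_\iota\le\rho\,e_{\pi(\iota)}^+-e_\iota$ for some other entry $\pi(\iota)$ of $e$. No entry occurs as $\pi(\iota)$ more than twice. By Hölder's inequality and $2^{1/p}\le1+1/p$,
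$$\sum_\iota(e_\iota^+)^{p-1}\dot e_\iota\le(\rho\,2^{1/p}-1)\|e^+\|_p^p\le-\frac1{2M}\|e^+\|_p^p .$$
If $e^+\neq0$, multiplying by $\|e^+\|_p^{2-p}$ gives $\dot\varphi_v\le-\varphi_v/M$. If $e^+=0$, both sides of this inequality vanish. In either case $\varphi_v(w)\le\langle\nabla\varphi_v(w),Mq(w)\rangle$. ∎

**Lemma 7.** *If $x_v<\delta$ and $x_\sigma<\delta$ for every left turn $\sigma$ of $v$, then $\varphi_v(w)\ge\delta^2/2$.*

*Proof.* Suppose that every entry of $e_v(w)$ is at most $\delta$. Then $y_\emptyset\ge1/M-\delta$. At a left turn, (S2) gives $y_{\sigma0}\ge\rho y_\sigma-\delta$. At a right turn, (S3) gives $y_{\sigma1}\ge\rho^2y_\sigma-4\delta$. By induction along the path,
$$y_\sigma\ge\rho^{2|\sigma|}/M-4(|\sigma|+1)\delta .$$
Using $|v|\le h-1$ and (8),
$$k_v=\rho y_v-x_v>\rho^{2h}/M-(4h+1)\delta\ge\delta,$$
a contradiction. So some entry exceeds $\delta$. ∎

### D.3 Hide the Keys

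Divide the rounds into blocks of length $b$, and let each round finish before the next begins. For $b=1$, use one learner. For $b\ge2$, learner 1 plays the first round of each block, with zero loss, and learner 2 plays the rest. Delay each message by $2b$ events. Then $D^{msg}=\Gamma=2b$ and $B=8b$. In both cases, the models of learner 1 charged during a block do not depend on feedback from that block.

Order the nodes recursively: left subtree, root, right subtree. Every right turn of $v$ then precedes $v$, and every left turn follows it. Assign the nodes in this order to the first $W$ blocks. In the block of $v$, use the loss $c_0\delta\varphi_v$ in every round not already assigned zero loss. All later losses are zero. Since $W\ge T/(4b)$, at least $T/8$ rounds have a nonzero loss function.

Let $\tilde\varphi_v$ be $\varphi_v$ with $S_\sigma$ replaced by $0$ at every left turn. It depends only on the keys up to and including $v$. Consider the simulated run in which feedback comes from the functions $c_0\delta\tilde\varphi_v$, and fix the algorithm's random choices. In the block of $v$:

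- each played point depends only on the keys up to and including $v$;
- each model of learner 1 depends only on the keys strictly before $v$.

Given an initial segment of the keys, any later key is uniform on the unit sphere of a subspace of dimension at least $n_0-W$. Its inner product with a given vector of norm at most $1$ is at least $\delta$ with probability at most
$$e^{-(n_0-W)\delta^2/2}\le\frac1{4T^2}.$$
There are at most $2T^2$ pairs consisting of one of the above points and a key outside its initial segment. With probability at least $1/2$, all the corresponding inner products are below $\delta$.

On this event, (S2) shows that $\varphi_v=\tilde\varphi_v$ near every point played in the block of $v$. By induction over rounds, the true run equals the simulated run. Lemma 7 then applies to learner 1 in every round with a nonzero loss function.

The regret is nonnegative in every run, because $f_t\ge0=f_t(u)$. Hence
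$$\mathbb E\,\mathbf{Regret}_1\ge\frac12\cdot\frac T8\cdot\frac{c_0\delta^3}2\ge cM^{-6}\rho^{9h}T .$$
Finally, $\rho^M\ge1/4$, $2^h\le2T/b$ and $M\ge\Lambda/5$. So $\rho^{9h}\ge(2T/b)^{-18/M}\ge c\,(b/T)^{90/\Lambda}$. ∎

## E Omitted Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $J=Dq$, and put $\xi(w)=J(w)^{-1}(q(w)-q(u))$. Convexity of $\ell_t$ gives
$$f_t(w)-f_t(u)\le\langle\nabla\ell_t(q(w)),q(w)-q(u)\rangle=\langle\nabla f_t(w),\xi(w)\rangle .$$
The curve $s\mapsto q^{-1}((1-s)q(w)+sq(u))$ stays in $\mathcal K$ and has initial velocity $-\xi(w)$. This gives the condition on normals. The Lipschitz bound follows from
$$\xi(w)-\xi(w')=J(w)^{-1}\big(q(w)-q(w')\big)+\big(J(w)^{-1}-J(w')^{-1}\big)\big(q(w')-q(u)\big),$$
since $J^{-1}$ is $\kappa_2^2\kappa_3$-Lipschitz. Part (a) follows from convexity of $\ell_t$, the bound $\|\nabla\ell_t(q(w))\|\le\kappa_2G$, and
$$\|q(w')-q(w)-J(w)(w'-w)\|\le\tfrac{\kappa_3}2\|w'-w\|^2.\qquad∎$$

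*Proof of Proposition 2.* We use the Moreau envelope, as in [2, 23]. Let $f=\mathbb Ef_t$, which also satisfies Assumption 2. Put $\lambda=L+G/F$ and
$$\hat w=\arg\min_{w'\in\mathcal K}\big\{f(w')+\lambda\|w'-w\|^2\big\}.$$
For a $\lambda$-weakly convex objective with initial gap at most $GF$ and unbiased gradients of norm at most $G$, projected stochastic gradient descent with a suitable constant step size satisfies [23, Theorem 3.1]
$$\frac1T\sum_t\mathbb E\big(2\lambda\|w_t-\hat w_t\|\big)^2\le C\sqrt{\lambda G^3F/T}.$$
Since $G\le\lambda F$, the right side is at most $C(\lambda F)^2T^{-1/2}$.

By optimality, $2\lambda(w-\hat w)-\nabla f(\hat w)$ is an outward normal at $\hat w$. Assumption 2(b) therefore gives
$$f(\hat w)-f(u)\le\langle\nabla f(\hat w),\xi(\hat w)\rangle\le2\lambda\|w-\hat w\|\,\Lambda F .$$
Also $f(w)-f(\hat w)\le\lambda F\|w-\hat w\|$. Summing over $t$ and applying the Cauchy–Schwarz inequality bounds the expected regret by $C\Lambda\lambda F^2T^{3/4}$. ∎
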